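# The exact threshold for lower $C^1$ minimization with inexact subgradients in $\ell_q$ and block norms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Lipschitz lower $C^1$ functions on $\mathbb R^n$ with a fixed modulus, given by exact values and by subgradients with error at most $\varepsilon$. Errors and criticality are measured in an $\ell_q$ norm, $1<q\le\infty$, or in an $\ell_q$ sum of copies of a fixed norm. We determine the threshold $\alpha_*$ above which one can get near an $\alpha\varepsilon$-critical point with a number of oracle calls independent of $n$. Below it the randomized complexity is of order $n$, even for convex functions, provided the Lipschitz and initial gap bounds are not too small. For $q=\infty$ both statements hold up to logarithms. The threshold is the norm of the centering operator $W\mapsto W-\mathbb EW$ in $L_q$. It equals $1$ only for Euclidean norms, and it equals $2$ for componentwise errors.

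## 1.1 Introduction

The subject of this paper is the program

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

with a locally Lipschitz, possibly non-smooth and non-convex objective. An oracle supplies exact values of $f$, together with vectors at distance at most $\varepsilon$ from the Clarke subdifferential $\partial f$. Subgradients are measured in a norm $\|\cdot\|_*$, and $x$ is called *$\eta$-critical* if

$$\min\{\|v\|_*: v\in\partial f(x)\}\le\eta. \tag{1.2}$$

For Euclidean norms and lower $C^1$ objectives with a bounded level set, Noll [16, Cor. 1] proves that the bundle method with down-shifted tangents accumulates only at $\alpha\varepsilon$-critical points. His factor $\alpha$ exceeds $2$ and can be brought close to $2$ by tuning. We ask for the best factor, and whether the Euclidean hypothesis matters. Since finite differences can remove the error at a cost of about $n$ calls per subgradient, the question is what can be achieved without paying that price.

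For $\ell_q$ norms, $1<q<\infty$, with $1/p+1/q=1$, the answer is

$$\alpha_*=\max_{0\le t\le1}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}. \tag{1.3}$$

Fix the Lipschitz constant $L$, the initial gap $\Delta$, the lower $C^1$ modulus and a distance $\delta$. For $\alpha>\alpha_*$, a deterministic method gets within $\delta$ of an $\alpha\varepsilon$-critical point with a number of calls independent of $n$. For $\alpha<\alpha_*$, every randomized method needs $\Omega(n)$ calls, provided $L\ge2\varepsilon$ and $\Delta\ge2\varepsilon\delta$. For componentwise errors, $q=\infty$, the cost jumps from $O(\log n)$ to $\Omega(n/\log n)$ at $\alpha_*=2$. The factor $2$ of [16] can thus be halved in its Euclidean setting, but cannot be lowered at all for componentwise errors.

Convex bundle methods with inexact data were developed by Hintermüller [9] and Kiwiel [10]. Without convexity, Euclidean errors are treated by Noll [16], by Hare, Sagastizábal and Solodov [8], and, for subgradient methods, by Solodov and Zavriev [19] and Bolte *et al.* [3]. The last two works already point to the Euclidean value $\alpha_*=1$, so our main contribution concerns the other norms. There the usual analysis of inexact mirror descent loses $\varepsilon$ times the diameter of the domain, which amounts to a factor $2$ on a ball; see Feldman, Guzmán and Vempala [6]. Lower bounds for near-criticality with exact oracles are given by Kornowski and Shamir [11] and Li and Pan [13]. The number (1.3) comes from Franchetti's work [7] on minimal projections. I am not aware of an earlier appearance as a complexity threshold.

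Section 1.2 defines $\alpha_*$. Sections 1.3 and 1.4 describe the algorithm, which is analyzed in sections 1.5 and 1.6. Section 1.7 proves the lower bound, and section 1.8 combines the results.

## 1.2 Preparation

Fix a norm $|\cdot|$ on $\mathbb R^d$ with dual $|\cdot|_*$, and conjugate exponents $1\le p<\infty$, $1<q\le\infty$. For $n=md$ we split vectors into $m$ blocks of length $d$ and use the dual pair of norms

$$\|x\|=\Big(\sum_{i=1}^m|x_i|^p\Big)^{1/p},\qquad \|g\|_*=\Big(\sum_{i=1}^m|g_i|_*^q\Big)^{1/q},$$

with a maximum if $q=\infty$. The $\ell_q$ case is $d=1$. A numerical subscript denotes the usual $\ell_p$ norm. Put $U=\{x:\|x\|\le1\}$. An *$\varepsilon$-oracle* returns at any $y$ the value $f(y)$ and some vector

$$g\in\partial_{[\varepsilon]}f(y):=\partial f(y)+\{e:\|e\|_*\le\varepsilon\}.$$

As in [16], non-convexity is controlled through the inequality

$$f(z)\ge f(y)+v^\top(z-y)-\varepsilon'\|z-y\|,\qquad v\in\partial f(y). \tag{1.4}$$

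A locally Lipschitz function is lower $C^1$ if and only if, for every $\varepsilon'>0$, every point has a neighborhood on which (1.4) holds [5].

Counting oracle calls requires a uniform version. Let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing with $\omega(0+)=0$. The class $\mathcal F_n(L,\Delta,\omega)$ consists of the functions which are $L$-Lipschitz for $\|\cdot\|$, have $f(0)-\inf f\le\Delta$, and satisfy (1.4) for all $y,z$ with $\varepsilon'=\omega(\|z-y\|)$. Convex functions satisfy the last condition for every $\omega$.

For $q<\infty$, define $\alpha_*$ as the least constant such that

$$\big(\mathbb E|W-\mathbb EW|_*^q\big)^{1/q}\le\alpha_*\big(\mathbb E|W|_*^q\big)^{1/q} \tag{1.5}$$

for all finitely valued random vectors $W$ in $\mathbb R^d$. For $q=\infty$ put $\alpha_*=2$. In all cases $1\le\alpha_*\le2$, and $\alpha_*$ does not depend on $m$.

*Remark 1.* For $d=1$ and $q<\infty$, the least constant in (1.5) is (1.3); see [7, 18]. For instance, $\alpha_*\approx1.096$ for $q=3$ and $\alpha_*\approx1.212$ for $q=4$. Our proofs use only the definition.

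**Lemma 1.** *We have $\alpha_*=1$ if and only if $q=2$ and $|\cdot|$ is Euclidean.*

*Proof.* Sufficiency holds because the variance is at most the second moment.

Suppose $\alpha_*=1$. Then $q<\infty$, and we put $\varphi=|\cdot|_*^q$. For finitely valued $V$ with mean zero, (1.5) says that $c\mapsto\mathbb E\varphi(V+c)$ is minimal at $0$. Hence $\mathbb E\nabla\varphi(V)=0$ whenever $\varphi$ is differentiable at the values of $V$.

Take a point of differentiability $u\ne0$, and let $V$ equal $u$ and $-2u$ with probabilities $2/3$ and $1/3$. Homogeneity gives $(2-2^{q-1})\nabla\varphi(u)=0$, so $q=2$.

Next let $V$ be uniform on $u,w,-u-w$. We obtain $\nabla\varphi(u+w)=\nabla\varphi(u)+\nabla\varphi(w)$ for almost all $(u,w)$. For almost every $w$, the locally Lipschitz function $u\mapsto\varphi(u+w)-\varphi(u)$ is therefore affine. Evaluation at $u$, $-u$ and $0$ gives

$$\varphi(w+u)+\varphi(w-u)=2\varphi(u)+2\varphi(w).$$

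By continuity the parallelogram law holds everywhere. □

## 1.3 Elements of the algorithm

### 1.3.1 Correcting the slopes

An inexact tangent drawn at $u\in U$ may be wrong by $\varepsilon\|z-u\|$ at $z\in U$, which can be as much as $2\varepsilon$. Part of this error can be absorbed by a known change of slope.

**Lemma 2.** *There is a map $b:U\to\mathbb R^n$ with $\|b(u)\|_*\le2^{p+1}$ and*

$$\|z-u\|\le\alpha_*+b(u)^\top(u-z)\qquad\text{for all }u,z\in U. \tag{1.6}$$

*Proof.* For $q=\infty$ take $b=0$. Now let $q<\infty$.

i) We have $\mathbb E[W^\top(Z-\mathbb EZ)]=\mathbb E[(W-\mathbb EW)^\top Z]$. By duality, (1.5) therefore implies

$$\mathbb E|Z-\mathbb EZ|^p\le\alpha_*^p\,\mathbb E|Z|^p$$

for every finitely valued $Z$ in $\mathbb R^d$.

ii) Fix $w\in\mathbb R^d$. Put $\chi(z)=\alpha_*^p|z|^p-|z-w|^p$, and let

$$\hat\chi(z)=\inf\{\mathbb E\chi(Z): Z\text{ finitely valued},\ \mathbb EZ=z\}.$$

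This function is convex, satisfies $\hat\chi\le\chi$, and has $\hat\chi(w)\ge0$ by i). It is nowhere $-\infty$, because $w$ is the midpoint of $z$ and $2w-z$. Hence it has a subgradient $a(w)$ at $w$, and

$$|z-w|^p\le\alpha_*^p|z|^p+a(w)^\top(w-z)\qquad\text{for all }z\in\mathbb R^d. \tag{1.7}$$

We may choose $a(0)=0$. For $w\neq0$, inserting all $z$ with $|z-w|=|w|$ gives $|a(w)|_*\le(2\alpha_*)^p|w|^{p-1}$.

iii) For $u\in U$ let $A(u)=(a(u_1),\dots,a(u_m))$. As $(p-1)q=p$, we have $\|A(u)\|_*\le(2\alpha_*)^p$. Summing (1.7) over the blocks gives

$$\|z-u\|^p\le\alpha_*^p+A(u)^\top(u-z),\qquad z\in U.$$

Convexity of $t^p$ gives $t\le\alpha_*+(t^p-\alpha_*^p)/(p\alpha_*^{p-1})$ for $t\ge0$. So $b=A/(p\alpha_*^{p-1})$ has both properties. □

*Remark 2.* For $d=1$ and $q<\infty$, homogeneity allows the choice $a(w)=a(1)\operatorname{sign}(w)|w|^{p-1}$. The correction is then explicit up to one scalar depending on $p$.

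### 1.3.2 Proximity function

Put $s=\max\{p,2\}$. We need a continuous function $\psi:U\to[0,D]$ with

$$\psi\Big(\frac{u+z}2\Big)\le\frac{\psi(u)+\psi(z)}2-\|u-z\|^s. \tag{1.8}$$

The inequalities of Clarkson and of Ball, Carlen and Lieb, both found in [2], state that

$$\Big\|\frac{u+z}2\Big\|_p^s+\min\{1,p-1\}\Big\|\frac{u-z}2\Big\|_p^s\le\frac{\|u\|_p^s+\|z\|_p^s}2,\qquad 1<p<\infty.$$

The norms $\|\cdot\|$ and $\|\cdot\|_p$ are equivalent with constants independent of $m$. So for $p>1$ a multiple of $\|\cdot\|_p^s$ will do. For $p=1$ we use $p'=1+1/\log(n+2)$ instead, for which $\|x\|_{p'}\le\|x\|_1\le3\|x\|_{p'}$. As $m\to\infty$ this gives

$$D=O(1)\ \text{ if }q<\infty,\qquad D=O(\log n)\ \text{ if }q=\infty. \tag{1.9}$$

### 1.3.3 Tangent program

Given slopes $h_1,\dots,h_{k-1}$, the next direction $u^k$ is the minimizer over $U$ of

$$\Phi_k(u)=\sum_{i<k}h_i^\top u+\tau\psi(u). \tag{1.10}$$

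Only one aggregate slope has to be stored. This is dual averaging [14, 15], and we include its standard estimate.

**Lemma 3.** *Let $H,\kappa>0$, $T=\lceil D(2H/\kappa)^s\rceil$ and $\tau=H(T/D)^{1-1/s}$. If $\|h_k\|_*\le H$ for $k\le T$, then $\sum_{k\le T}h_k^\top(u^k-z)\le\kappa T$ for all $z\in U$.*

*Proof.* Minimality and (1.8) give $\Phi_k(u)-\Phi_k(u^k)\ge2\tau\|u-u^k\|^s$ on $U$. Apply this to $\Phi_k$ at $u^{k+1}$ and to $\Phi_{k+1}$ at $u^k$, and add:

$$4\tau\|u^k-u^{k+1}\|^s\le h_k^\top(u^k-u^{k+1}).$$

Hence $\|u^k-u^{k+1}\|\le(H/\tau)^{1/(s-1)}=(D/T)^{1/s}$.

We also have $\Phi_{k+1}(u^{k+1})\ge\Phi_k(u^k)+h_k^\top u^{k+1}$. Summing, and using $\Phi_1\ge0$, we get

$$\sum_{k\le T}h_k^\top u^{k+1}\le\Phi_{T+1}(z)\le\sum_{k\le T}h_k^\top z+\tau D.$$

The sum in the statement is thus at most $\tau D+TH(D/T)^{1/s}=2TH(D/T)^{1/s}\le\kappa T$. □

## 1.4 Algorithm

**Algorithm 1.** Descent with corrected slopes for (1.1).

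**Parameters:** $r,\kappa,G>0$ and a finite set $\Sigma\subset[0,G]$ of guesses for the error level. Put $H=(1+2^{p+1})G$, and take $T,\tau$ from Lemma 3.

1. **Initialize.** Choose a starting point $x$ and evaluate $f(x)$.
2. **Select a guess.** Pick $\sigma\in\Sigma$ not yet tried at $x$, and put $k=1$. If none is left, return $x$.
3. **Trial step.** Compute $u^k$ from (1.10). Call the oracle at $y^k=x+ru^k$ to obtain $f(y^k)$ and $g_k$.
4. **Serious step.** If $f(y^k)\le f(x)-\kappa r$, replace $x$ by $y^k$ and go to step 2.
5. **Null step.** Otherwise put $h_k=g_k+\sigma b(u^k)$. If $k<T$, increase $k$ and go to step 3. If $k=T$, go to step 2.

## 1.5 Analysis of the inner loop

Steps 3–5, for fixed $x$ and $\sigma$, form the inner loop. If the guess $\sigma$ is large enough, an inner loop without a serious step certifies near-criticality.

**Lemma 4.** *Suppose an inner loop makes $T$ null steps, and that for each $k$ we have $\|g_k\|_*\le G$ and*

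$$f(z)\ge f(y^k)+g_k^\top(z-y^k)-\sigma\|z-y^k\|-\kappa r\qquad\text{for all }z\in x+rU. \tag{1.11}$$

*Then $x+rU$ contains an $(\alpha_*\sigma+3\kappa)$-critical point.*

*Proof.* i) Let $z=x+rw$ with $w\in U$. By (1.11) and (1.6),

$$\frac{f(y^k)-f(z)}r\le g_k^\top(u^k-w)+\sigma\|w-u^k\|+\kappa\le h_k^\top(u^k-w)+\alpha_*\sigma+\kappa.$$

Since $\|h_k\|_*\le H$, averaging over $k$ and Lemma 3 give

$$\min_{k\le T}f(y^k)\le\min_{x+rU}f+r(\alpha_*\sigma+2\kappa). \tag{1.12}$$

ii) Put $\eta=\alpha_*\sigma+3\kappa$. All steps were null steps, so (1.12) yields $f>f(x)-r\eta$ on $x+rU$. The function $f+\eta\|\cdot-x\|$ is therefore larger on the boundary of this ball than at its center. It has an interior minimizer $x'$, and the sum rule gives $0\in\partial_{[\eta]}f(x')$. □

## 1.6 Convergence of the outer loop

We begin with the counterpart of Theorem 1 and Corollary 1 in [16]. It requires no knowledge of $\varepsilon$, $\varepsilon'$ or a Lipschitz constant.

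**Theorem 1.** *Let $f$ be locally Lipschitz, bounded below, and given by an $\varepsilon$-oracle. For $j=1,2,\dots$ let $x^j$ be the output of Algorithm 1 started at $x^{j-1}$, with $r=\kappa=1/j$, $G=j$ and $\Sigma=\{0,1/j,2/j,\dots,j\}$. Let $\bar x$ be an accumulation point of the $x^j$.*

1. *If (1.4) holds near $\bar x$, then $\bar x$ is $\alpha_*(\varepsilon+\varepsilon')$-critical.*
2. *If $f$ is lower $C^1$, then $\bar x$ is $\alpha_*\varepsilon$-critical.*

*Proof.* Each run is finite, because a serious step lowers $f$ by at least $\kappa r$. Consider large $j$ in a subsequence converging to $\bar x$. On $x^j+rU$, inequality (1.4) holds and the oracle vectors have norm at most $j$. Some $\sigma\in\Sigma$ lies in $[\varepsilon+\varepsilon',\varepsilon+\varepsilon'+1/j]$.

The inner loop at $x^j$ with this $\sigma$ satisfies the hypotheses of Lemma 4. Hence an $(\alpha_*(\varepsilon+\varepsilon')+5/j)$-critical point lies within $1/j$ of $x^j$. Statement 1 follows because $\partial f$ has a closed graph. For statement 2 let $\varepsilon'\to0$. □

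**Theorem 2.** *Let $\alpha>\alpha_*$ and $\varepsilon,\delta>0$. Put $\kappa=(\alpha-\alpha_*)\varepsilon/5$, and choose $0<r\le\delta$ with $\omega(2r)\le\kappa$. Run Algorithm 1 from $0$ with $\Sigma=\{\varepsilon+\kappa\}$ and $G=L+\varepsilon+\kappa$. For every $f\in\mathcal F_n(L,\Delta,\omega)$ and every $\varepsilon$-oracle, it returns a point within $\delta$ of an $\alpha\varepsilon$-critical point after at most*

$$1+\Big(1+\frac{\Delta}{\kappa r}\Big)\Big\lceil D\Big(\frac{2H}{\kappa}\Big)^s\Big\rceil \tag{1.13}$$

*calls. The dimension enters only through $D$.*

*Proof.* There are at most $\Delta/(\kappa r)$ serious steps, which gives the count. In the last inner loop (1.11) holds with $\sigma=\varepsilon+\kappa$. Now apply Lemma 4, noting that $\alpha_*\sigma+3\kappa\le\alpha_*\varepsilon+5\kappa=\alpha\varepsilon$. □

## 1.7 Lower bound

The oracle is free to report the center of a small ball containing the likely gradients. The slope along a direction chosen without further information is, however, governed by their mean. For non-Euclidean norms, the mean can be zero although the gradients are longer than the radius of the ball.

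The next lemma constructs such a random gradient, and adds Gaussian noise so that exact values reveal it only slowly. The information estimates follow the pattern of lower bounds for adaptive sensing [1, 17]. For Pinsker's inequality and the entropy facts we use, see [4].

**Lemma 5.** *Let $0<\beta<\alpha_*$ and $\kappa>0$. There is $c>0$ such that, for all large $m$, there are a fixed vector $\bar g$ and a random vector $v$ in $\mathbb R^n$ with the following properties.*

1. *With probability at least $9/10$, we have $\|v-\bar g\|_*\le1$ and $\big|\|v\|_*-\beta\big|<\kappa$.*
2. *Suppose a deterministic procedure adaptively evaluates at most $cn$ linear forms at $v$, or at most $cn/\log n$ if $q=\infty$, and returns $\hat x$. Then $\mathbb P(v^\top\hat x<-\kappa\|\hat x\|)\le3/10$.*

*Proof.* i) The vector $v$ will be a fixed multiple of $\xi=S+\varrho\Gamma$. Here $S$ is finitely valued, $\varrho>0$, and $\Gamma$ is an independent standard Gaussian vector.

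Count $\hat x$ as one more linear form. By Gram–Schmidt and padding, we may suppose that the procedure observes

$$Y_t=w_t^\top\xi,\qquad t=1,\dots,M,$$

where $M\le n$ exceeds the allowed number of forms by one. The $w_t$ are orthonormal, and $w_t$ is a function of $Y_1,\dots,Y_{t-1}$. Both $\hat x$ and $v^\top\hat x$ are functions of $Y=(Y_t)$.

Given $S$ and the first $t$ answers, the component of $\Gamma$ orthogonal to $w_1,\dots,w_t$ is still standard Gaussian on that orthogonal complement. Hence, given $S$, the $w_t^\top\Gamma$ are independent standard normal variables, and

$$\mathbb E[\Gamma\mid S,Y]=\sum_{t\le M}(w_t^\top\Gamma)w_t. \tag{1.14}$$

ii) Let $q<\infty$. By the definition of $\alpha_*$ and scaling, there is a finitely valued $W$ with

$$\mathbb E|W|_*^q<1,\qquad \mathbb E|W-\mathbb EW|_*^q=\beta^q.$$

Let the blocks $S_i$ be independent copies of $W-\mathbb EW$. Fix $\varrho$ so small that the first block of $\xi$ satisfies

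$$\mathbb E|\xi_1+\mathbb EW|_*^q<1,\qquad \big|(\mathbb E|\xi_1|_*^q)^{1/q}-\beta\big|<\kappa.$$

Put

$$v=m^{-1/q}\xi,\qquad \bar g=-m^{-1/q}(\mathbb EW,\dots,\mathbb EW).$$

Property 1 follows from the law of large numbers.

iii) Put $\theta=M/n$ and write $\mathbb E\|\xi\|_2^2=\Lambda n$, where $\Lambda$ does not depend on $m$. Given $S$ and the earlier answers, $Y_t$ is Gaussian with variance $\varrho^2$. Gaussians maximize entropy for a given second moment, and $\sum_tY_t^2\le\|\xi\|_2^2$. So the mutual information satisfies

$$I(S;Y)\le\frac12\sum_{t\le M}\log\frac{\mathbb EY_t^2}{\varrho^2}\le\frac{n\theta}2\log\frac{\Lambda}{\theta\varrho^2}.$$

Let $R$ bound $\|S_i\|_2$. Since $\mathbb ES_i=0$, Pinsker's inequality gives

$$\mathbb E\big\|\mathbb E[S_i\mid Y]\big\|_2^2\le2R^2I(S_i;Y).$$

Independence of the blocks gives $\sum_iI(S_i;Y)\le I(S;Y)$. By (1.14) and Jensen's inequality, $\mathbb E\|\mathbb E[\Gamma\mid Y]\|_2^2\le M$. For $\mu=\mathbb E[\xi\mid Y]$ we conclude that

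$$\frac1n\mathbb E\|\mu\|_2^2\le2R^2\theta\log\frac{\Lambda}{\theta\varrho^2}+2\varrho^2\theta. \tag{1.15}$$

iv) The inequalities of Cauchy–Schwarz and Jensen yield

$$\mathbb E\big\|\mathbb E[v\mid Y]\big\|_*^q=\frac1m\sum_i\mathbb E|\mu_i|_*^q\le\Big(\frac1m\sum_i\mathbb E|\mu_i|_*\Big)^{1/2}\big(\mathbb E|\xi_1|_*^{2q-1}\big)^{1/2}.$$

The last factor is a constant. By (1.15), the other factor tends to $0$ with $\theta$, uniformly in $m$. For small $c$ and large $m$, the product is thus at most $\kappa^q/10$.

Since $\hat x$ and $v^\top\hat x$ are functions of $Y$, we have $v^\top\hat x=\mathbb E[v\mid Y]^\top\hat x$ almost surely. The event in property 2 therefore forces $\|\mathbb E[v\mid Y]\|_*>\kappa$. By Markov's inequality this has probability at most $1/10$, which settles the case $q<\infty$.

v) Let $q=\infty$, so that $\beta<2$. Fix $\zeta\in\mathbb R^d$ with $|\zeta|_*=1$. Choose $\iota$ uniformly in $\{1,\dots,m\}$, and let $S_\iota=\beta\zeta$ be the only non-zero block of $S$. Put

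$$v=\xi,\qquad \bar g=\tfrac\beta2(\zeta,\dots,\zeta).$$

Then $\|S\|_*=\beta$ and $\|S-\bar g\|_*=\beta/2$. Take $\varrho=c_1/\sqrt{\log n}$, with $c_1>0$ so small that, for all large $m$,

$$\varrho\|\Gamma\|_*\le\min\{\kappa/2,\,1-\beta/2\} \tag{1.16}$$

has probability at least $9/10$. This gives property 1.

vi) The set $J=\{i:\beta|\hat x_i|>\kappa\|\hat x\|/2\}$ has at most $2\beta/\kappa$ elements, because $p=1$. Under (1.16), the inequality $v^\top\hat x<-\kappa\|\hat x\|$ implies $\iota\in J$.

Let $P_i$ be the law of $Y$ given $\iota=i$, and $P_0$ its law when $S$ is replaced by $0$. Write $w_{t,i}$ for block $i$ of $w_t$. The chain rule for relative entropy gives

$$\sum_i\mathrm{KL}(P_0\|P_i)=\frac{\beta^2}{2\varrho^2}\,\mathbb E_0\sum_{t,i}(\zeta^\top w_{t,i})^2\le\frac{\beta^2\|\zeta\|_2^2M}{2\varrho^2}.$$

By Pinsker's inequality and concavity of the square root,

$$\mathbb P(\iota\in J)=\frac1m\sum_iP_i(i\in J)\le\frac{2\beta}{\kappa m}+\Big(\frac{\beta^2\|\zeta\|_2^2M}{4\varrho^2m}\Big)^{1/2}.$$

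For $M\le cn/\log n+1$, with $c$ small and $m$ large, this is at most $1/5$. Adding the probability that (1.16) fails proves property 2. □

**Theorem 3.** *Let $0<\alpha<\alpha_*$. There are $c>0$ and $m_0$, depending only on $\alpha$, $q$ and $|\cdot|$, with the following property. Let $m\ge m_0$, $\varepsilon,\delta>0$, $L\ge2\varepsilon$ and $\Delta\ge2\varepsilon\delta$. Consider any randomized algorithm which makes at most $cn$ oracle calls, or at most $cn/\log n$ if $q=\infty$.*

*Then there are a convex coercive $f\in\mathcal F_n(L,\Delta,0)$ and an $\varepsilon$-oracle for $f$ such that, with probability at least $2/3$, no $\alpha\varepsilon$-critical point lies within $\delta$ of the output.*

*Proof.* i) Dividing $f$ by $\varepsilon$, we may assume $\varepsilon=1$. Apply Lemma 5 with $\kappa=(\alpha_*-\alpha)/6$ and $\beta=\alpha+3\kappa$. Call $v$ *admissible* if it satisfies the inequalities in property 1. Then $\alpha+2\kappa<\|v\|_*<\alpha+4\kappa$. Define

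$$f_v(x)=\max\big\{v^\top x+2\kappa\|x\|,\ \kappa\|x\|-\Delta\big\}.$$

This function is convex and coercive, with $f_v(0)=0$ and $f_v\ge-\Delta$. For admissible $v$, its Lipschitz constant is at most $\alpha+6\kappa\le2$.

ii) The second branch is active precisely on the closed set

$$C_v=\{x:v^\top x+\kappa\|x\|\le-\Delta\}.$$

Let $v$ be admissible. Outside $C_v$, every subgradient lies within $2\kappa$ of $v$, so its norm exceeds $\alpha$. All $\alpha$-critical points therefore belong to $C_v$. If $\hat x$ is within $\delta$ of one of them, then

$$v^\top\hat x+\kappa\|\hat x\|\le-\Delta+(\|v\|_*+\kappa)\delta<-\Delta+2\delta\le0. \tag{1.17}$$

iii) Fix a Borel selection $\nu(x)$ of subgradients of $\|\cdot\|$. Let the oracle return $f_v(x)$ and

$$g(x)=\begin{cases}\bar g+2\kappa\nu(x),&x\notin C_v,\\ \kappa\nu(x),&x\in C_v.\end{cases}$$

For admissible $v$ this is a $1$-oracle. For every $v$, the whole answer is determined by $x$ and the single number $v^\top x$.

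Once its internal randomness is fixed, the algorithm is thus a procedure as in Lemma 5. By (1.17), the probability that $v$ is admissible and the algorithm succeeds is at most $3/10$. Conditional on admissibility, success has probability at most $1/3$. The same bound therefore holds for some fixed admissible $v$. □

## 1.8 The threshold

Fix $\omega$, $\varepsilon,\delta>0$, $L\ge2\varepsilon$ and $\Delta\ge2\varepsilon\delta$. Let $N_n(\alpha)$ be the least number of calls with which some randomized algorithm gets within $\delta$ of an $\alpha\varepsilon$-critical point with probability at least $1/2$, for every $f\in\mathcal F_n(L,\Delta,\omega)$ and every $\varepsilon$-oracle.

**Theorem 4.** *As $m\to\infty$ with all other data fixed, $N_n(\alpha)$ behaves as follows.*

| | $0<\alpha<\alpha_*$ | $\alpha>\alpha_*$ |
|---|---|---|
| $1<q<\infty$ | $\Theta(n)$ | $O(1)$ |
| $q=\infty$ | $\Omega(n/\log n)$ and $O(n\log n)$ | $O(\log n)$ |

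*Proof.* In view of Theorems 2 and 3 and (1.9), it remains to prove $N_n(\alpha)=O(nD)$ for every $\alpha>0$. We use finite differences at random points, an idea found for convex functions in [12].

i) Let $X$ be uniform on a coordinate cube of side $\ell$ centered at a given point $y$. For the coordinate vectors $e_i$ and $t>0$ put

$$g_i^\pm(X)=\pm\frac{f(X\pm te_i)-f(X)}t,\qquad K=\max_i\|e_i\|,\qquad\vartheta=K\omega(Kt).$$

Almost surely $v=\nabla f(X)$ exists, and (1.4) gives $g_i^--\vartheta\le v_i\le g_i^++\vartheta$. Hence

$$|g_i^+-v_i|\le g_i^+-g_i^-+3\vartheta.$$

Now $g_i^-(X)=g_i^+(X-te_i)$ and $|g_i^+|\le KL$. The laws of $X$ and $X-te_i$ differ by at most $t/\ell$ in total variation. It follows that

$$\mathbb E|g_i^+-v_i|\le2KLt/\ell+3\vartheta.$$

This tends to $0$ with $t$, uniformly in $f$ and $y$. So for any $\kappa>0$, we obtain from $n+1$ values a vector $g^+$ which lies in $\partial_{[\kappa]}f(X)$ with probability as close to $1$ as we wish.

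ii) Put $\kappa=\alpha\varepsilon/7$, $\Sigma=\{2\kappa\}$ and $G=L+2\kappa$. Choose $0<r\le\delta$ with $\omega(3r)\le\kappa$. Run Algorithm 1 from $0$, replacing $g_k$ by the vector $g^+$ from i), with $y=y^k$ and a cube so small that

$$\|X-y^k\|\le\frac{\kappa r}{2L+3\kappa}.$$

The number of trial steps is bounded by (1.13), so we can choose $t$ such that all these estimates succeed with probability at least $1/2$. In that event $\|g_k\|_*\le L+\kappa$ and

$$f(z)\ge f(X)+g_k^\top(z-X)-2\kappa\|z-X\|\qquad\text{for }z\in x+rU.$$

Replacing $X$ by $y^k$ changes the right hand side by at most $\kappa r$, which gives (1.11). By Lemma 4, the output is within $\delta$ of a $7\kappa$-critical point. The total cost is $O(nD)$. □

The same constant governs accuracy in function values for convex programs.

**Corollary 1.** *Let $L\ge2\varepsilon>0$. Consider the task of finding $\hat x\in U$ with $f(\hat x)\le\min_Uf+\alpha\varepsilon$, where $f$ is convex, $L$-Lipschitz and given by an $\varepsilon$-oracle. For $\alpha>\alpha_*$, a deterministic method needs only $O(D)$ calls. For $0<\alpha<\alpha_*$, success with probability $1/2$ requires $\Omega(n)$ calls, or $\Omega(n/\log n)$ if $q=\infty$.*

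*Proof.* For the upper bound run one inner loop without step 4, using $x=0$, $r=1$, $\sigma=\varepsilon$, $G=L+\varepsilon$ and $\kappa=(\alpha-\alpha_*)\varepsilon/2$. Return the best trial point. Estimate (1.12) applies, since its proof did not use the acceptance test.

For the lower bound take $\varepsilon=1$ and $v,\kappa$ as in the proof of Theorem 3. Let $f(x)=v^\top x$, and let the oracle always report the vector $\bar g$. For admissible $v$, success forces $v^\top\hat x\le-\|v\|_*+\alpha<-\kappa\|\hat x\|$. We conclude from Lemma 5 as before. □

*Remark 3.* Several cases are not settled here. We do not determine the complexity at $\alpha=\alpha_*$, we leave a logarithmic gap for $q=\infty$, and we do not treat $q=1$. For $\varepsilon'>0$, Theorem 1 is only an upper bound.
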